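# Tight Bounds for Representing the Swaps of a Spanning Tree by a Flow Network

Claude

*Autonomous unpublished manuscript*

Gabow and Xu solve graphic matroid intersection using compact representations of the swaps of a spanning tree. This paper determines how accurately a flow network can represent those swaps. A network has distortion $D$ if, for every set of edges $S$, the maximum flow from $S$ to the remaining edges is between 1 and $D$ times the number of edges of $S$ that the tree can gain by swaps. For graphs with $n$ vertices whose simple minors have average degree at most $d$, the least possible distortion is $\Theta(\min\{d,\log\log n\})$ in the worst case. In particular it is $\Theta(\log\log n)$ for general graphs and $O(1)$ for planar graphs. The lower bound holds for networks of any size with real capacities, even if an additive error of $n^{1-\epsilon}$ is allowed, for fixed $\epsilon>0$. For a graph with $m$ edges, the two upper bounds are achieved by unit capacity networks with $O(m+dn)$ and $O(m\log\log n)$ arcs respectively. The lower bound concerns representations, not running time.

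## 1. Introduction.

Bipartite matching is a network flow problem because the swaps of a partition matroid behave exactly like flow. The swaps of a spanning tree do not, since executing one swap can invalidate another. Gabow and Xu [GX] showed that graphic matroid intersection can nonetheless be solved within a factor $\log^2 n$ of the time then known for bipartite matching. One of their tools is the heavy path representation. It describes all fundamental cycles by simple structures, with each tree edge in $O(\log n)$ of them. Network flow now takes almost linear time [CKLPPS]. So it is natural to ask for a representation that is itself a flow network, and to ask whether the logarithmic loss can be removed. This paper shows that the loss can be reduced to $\log\log n$ and no further.

To state the problem let $G$ be a connected graph with edge set $E$, rank function $r$ and spanning tree $T$. For $S\subseteq E$ let
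$$g(S)=r(S)-|S\cap T|.$$
This is the largest number of edges of $S$ that $T$ can gain by swaps. A *network* for $G$ is a finite digraph with nonnegative real arc capacities. It has one node for each edge of $G$, called a *terminal*, and any number of other nodes. Let $\kappa(S)$ be the value of a maximum flow from $S$ to $E-S$. The network has *distortion* $D\ge 1$ for $T$ if
$$g(S)\le \kappa(S)\le D\,g(S)\qquad\text{for every } S\subseteq E. \tag{1}$$

Distortion measures the progress that one flow computation can guarantee. Axiotis et al. [AKMSV] minimize a sum of submodular functions by repeatedly approximating each residual function as in (1). Their bound on the number of iterations is proportional to $D$. The work closest to ours is the recent tree packing algorithm of Fleischmann, Saranurak, Wang and Zhou [FSWZ, Lemma 4.3]. It uses a flow to find an edge set that, together with $\ell-1$ copies of the current tree, decomposes into $\ell$ spanning trees. Their parameter $\ell=O(\log n)$ plays the role of $D$ (see Section 2). We know of no smaller value for general graphs in previous work.

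Previous lower bounds are of a different kind. The graphic matroid of $K_4$ is not a gammoid (see [BS]), and some submodular functions of four variables have no exact network [ZCJ]. These facts rule out only exact representation. Devanur et al. [DDSSS] give a tight bound for approximating general submodular functions by directed cuts, but they allow no nodes other than terminals. We know of no previous unbounded lower bound for graphic matroids. Indeed there is none for $r$ itself: matching nonloop edges to their ends approximates $r$ within a factor two. The difficulty comes from subtracting the current tree.

Our main result is a graph of treewidth at most $k+2$, with $2^{2^{O(k)}}$ vertices, and a spanning path for which every network has distortion at least $k/8$. We show this is optimal, up to constant factors, in terms of both the number of vertices and the density of minors. Hence a minor-closed class of graphs has bounded distortion exactly when it excludes some graph. The lower bound limits each step of any method that replaces a graphic matroid, near the current tree, by a network. It does not rule out an almost linear time algorithm.

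Section 2 gives two other forms of (1). Section 3 proves the lower bound. Section 4 constructs networks that match it. Section 5 applies them to cardinality intersection. This section closes with notation.

Graphs have *vertices* and *edges*, while networks have *nodes* and *arcs*. Graph $G$ has $n$ vertices and $m$ edges. Logarithms are base two, and $[a..b]$ is an interval of integers. A vertex of a rooted tree is its own ancestor and descendant. For a nontree edge $e$, $C(e)$ is the path of $T$ joining its ends, so $e,f$ is a *swap* when $f\in C(e)$. For a tree path $J$, $X_J$ is the set of nontree edges $e$ with $J\subseteq C(e)$.

## 2. Networks for a spanning tree.

This section restates (1), first for use in the proofs and then in terms of polytopes.

Let $A$ be the matrix over $GF(2)$ with a row for each nontree edge, a column for each tree edge, and $A[e,f]=1$ exactly when $f\in C(e)$. For $X\subseteq E-T$ and $Y\subseteq T$ let $\rho(X,Y)$ be the rank of the submatrix $A[X,Y]$. Let $\phi(X,Y)$ be the value of a maximum flow from $X$ to $Y$.

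**Lemma 2.1.** (*i*) Suppose $g(S)-\eta\le\kappa(S)\le Dg(S)+\eta$ for all $S$. Then for all $X,Y$,
$$\rho(X,Y)-\eta\le\phi(X,Y)\le D\rho(X,Y)+\eta. \tag{2}$$

(*ii*) Suppose no arc enters a nontree terminal and no arc leaves a tree terminal. Then (2) with $\eta=0$ implies (1).

**Proof.** The graphic matroid is represented by unit vectors for $T$ and the rows of $A$ for $E-T$. Thus $g(S)=\rho(S-T,T-S)$. Since $\rho$ is monotone, $\rho(X,Y)$ is the minimum of $g(S)$ over $X\subseteq S\subseteq E-Y$. By the max-flow min-cut theorem, $\phi(X,Y)$ is the minimum of $\kappa(S)$ over the same sets. This gives (*i*). In (*ii*) we have $\kappa(S)=\phi(S-T,T-S)$. ∎

Now identify $T$ with its incidence vector, and let $\mathcal P$ be the spanning tree polytope. Let $\mathcal Q$ consist of the vectors $T+y$, where $y$ gives the net outflows at the terminals in a feasible flow that is conserved at all other nodes.

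By Edmonds' theorem [E], $\mathcal P-T$ is defined by $y(E)=0$ and $y(S)\le g(S)$ for all $S$. By Gale's theorem [Ga], $\mathcal Q-T$ is defined by $y(E)=0$ and $y(S)\le\kappa(S)$ for all $S$. In both polytopes each of these bounds is attained. So (1) is equivalent to
$$\mathcal P\subseteq\mathcal Q\subseteq T+D(\mathcal P-T).$$

The second inclusion says that $((D-1)T+F)/D\in\mathcal P$ for every $F\in\mathcal Q$. This is the fractional form of the decomposition in [FSWZ]. Allowing fixed supplies and demands at the nodes gives nothing more general, since we can pass to the residual network of a flow that realizes $T$.

## 3. Lower bound.

This section constructs the graphs that require large distortion. Section 3.1 defines them. Section 3.2 proves the bound, and Section 3.3 extends it to allow additive error.

### 3.1. The graph.

Fix $k\ge1$ and set
$$H=4^k,\qquad B=2H,\qquad L=B^H.$$
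Note that $\log\log L\le 4k$. Graph $G_k$ has vertices $0,\ldots,L$. Its spanning tree $T$ is the path whose edge number $y$ joins $y$ and $y+1$.

We use two families of nested intervals.

- For $0\le j\le H$, a *$j$-cell* is a set of tree edges of the form $[cB^j..(c+1)B^j-1]$, for an integer $c$.
- For $0\le i\le k$, an *$i$-band* is a subinterval of $[1..H]$ of the form $[c4^i+1..(c+1)4^i]$.

For every $i$-band $[s..t]$ with $i\ge1$, and every $s$-cell $\sigma$, there is a nontree edge $e(\sigma,t)$. Its tree path starts with the first edge of $\sigma$ and ends with the last edge of the $t$-cell containing $\sigma$. Edges with the same ends are identified, so $G_k$ is simple.

**Lemma 3.1.** $G_k$ has treewidth at most $k+2$.

**Proof.** We use the characterization of treewidth by elimination orders. It suffices to order the vertices so that for each $v$, the component of $v$ in the subgraph induced by $v$ and all earlier vertices has at most $k+2$ neighbors.

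The *level* of $v$ is the largest $j\le H$ such that $B^j$ divides $v$. Order the vertices by increasing level, and from left to right within a level. The last two vertices are $0$ and $L$, and they satisfy the condition.

Let $v$ have level $j<H$, and let $u$ be the largest multiple of $B^{j+1}$ below $v$. Let $I$ be the set of vertices strictly between $u$ and $v+B^j$. It is connected, and consists of $v$ and earlier vertices.

Consider an edge $e(\sigma,t)$, for band $[s..t]$, with an end in $I$. If $t\le j$ its tree path lies in one $j$-cell, so both ends are in $[u..v+B^j]$. If $t>j$ then the end in $I$ is its left end, so $s\le j$. Its right end is the least multiple of $B^t$ above $v$. In this case the band contains $j$, so there are at most $k$ choices for the band.

Thus the neighbors of $I$ are $u$, $v+B^j$ and at most $k$ vertices of level greater than $j$. All of them follow $v$ in the order, so $I$ is the component in question. ∎

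### 3.2. Cuts for one tree path.

For a tree edge $a$ and $q\in[1..H]$, let $J(a,q)$ be the tree path from $a$ to the last edge of the $q$-cell containing $a$. For $J=J(a,q)$ every entry of $A[X_J,J]$ is one, so $\rho(X_J,J)=1$. We show that the corresponding flow is large on average.

The idea is that $k$ bands of positive index contain $q$. Each of them gives a unit flow that must cross any cut between $X_J$ and $J$. A typical arc of such a flow identifies its band, up to two possibilities. So the $k$ flows cannot share much capacity.

**Lemma 3.2.** Consider a network for $G_k$ in which $\phi(e,f)\ge1$ for $f\in C(e)$ and $\phi(e,f)=0$ for $f\in T-C(e)$, for every nontree edge $e$. Choose $a$ and $q$ independently and uniformly, and let $J=J(a,q)$. The expected value of $\phi(X_J,J)$ is at least $k/8$.

**Proof.** Discard arcs of capacity zero. Then a nontree terminal $e$ can reach a tree terminal $f$ only if $f\in C(e)$.

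Consider an arc $\alpha$ that lies on a path from a nontree terminal to a tree terminal. Its *window* $W(\alpha)$ is the intersection of the paths $C(e)$, over all nontree terminals $e$ that can reach the tail of $\alpha$. The window is an interval of tree edges, and it contains every tree terminal reachable from $\alpha$. Along a directed path, windows can only shrink. Define

- $\ell(\alpha)$, the first edge of $W(\alpha)$;
- $\tau(\alpha)$, the least $j$ such that $W(\alpha)$ lies in one $j$-cell;
- $\lambda(\alpha,a)$, the least $j$ such that $\ell(\alpha)$ and $a$ lie in one $j$-cell.

For $1\le i\le k$ let $R_i(q)$ be the $i$-band containing $q$ minus the $(i-1)$-band containing $q$. These $k$ sets are disjoint. Given $a$ and $q$, say $\alpha$ has *label $i$* if $\tau(\alpha)$ or $\lambda(\alpha,a)$ is in $R_i(q)$. An arc has at most two labels.

For each $a,q$ fix a minimum cut $\Gamma(a,q)$. This is a set of arcs of total capacity $\phi(X_J,J)$ that meets every path from $X_J$ to $J$. Let $c_i(a,q)$ be the total capacity of its arcs with label $i$. Then
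$$\sum_{i=1}^k c_i(a,q)\le 2\phi(X_J,J).$$
So it suffices to show that each $c_i(a,q)$ has expectation at least $1/4$.

Fix $i$. For each $i$-band $[s..t]$ and $s$-cell $\sigma$, fix a unit flow from $e(\sigma,t)$ to the last edge of $\sigma$. Decomposing this flow gives a probability distribution on paths, in which each arc occurs with probability at most its capacity.

After choosing $a$ and $q$, let $[s..t]$ be the $i$-band containing $q$. Let $\sigma$ be the $s$-cell containing $a$, and let $z$ be its last edge. Draw a path $P$ from the corresponding distribution. Since $s\le q\le t$,
$$z\in J\subseteq C(e(\sigma,t)).$$
Hence $P$ goes from $X_J$ to $J$ and meets $\Gamma(a,q)$. We claim that with probability at least $1/4$, every arc of $P$ has label $i$.

Condition on $[s..t]$, $\sigma$ and $P$. Then $a$ and $q$ are independent, and uniform in $\sigma$ and $[s..t]$ respectively. Every arc $\alpha$ of $P$ satisfies $z\in W(\alpha)\subseteq C(e(\sigma,t))$. Therefore $\ell(\alpha)\in\sigma$ and $\tau(\alpha)\le t$. Along $P$, $\ell$ is nondecreasing and $\tau$ is nonincreasing.

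Cell $\sigma$ consists of $B$ different $(s-1)$-cells. For each such cell $\sigma'$, the arcs of $P$ with $\ell(\alpha)\in\sigma'$ form a subpath $P(\sigma')$, possibly empty. If $\sigma'$ is not the last of these cells then $\tau\ge s$ on $P(\sigma')$, because the windows contain $z$. Call $\sigma'$ *good* if it is not last and $\tau$ is constant on $P(\sigma')$. The value of $\tau$ can decrease at most $t-s$ times within $[s..t]$. So at most $t-s+1\le B/2$ cells are not good.

Thus with probability at least $1/2$, $a$ is in a good cell $\sigma'$. Fix such an $a$. Let $j\in[s..t]$ be the value of $\tau$ on $P(\sigma')$, taking $j=s$ if this subpath is empty. Every arc of $P(\sigma')$ has $\tau(\alpha)=j$. Every other arc of $P$ has $\lambda(\alpha,a)=s$.

Band $[s..t]$ consists of four $(i-1)$-bands, and $j$ does not depend on $q$. So with probability at least $1/2$, the one containing $q$ contains neither $s$ nor $j$. Then $s,j\in R_i(q)$, and every arc of $P$ has label $i$. This proves the claim.

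It follows that with probability at least $1/4$, $P$ contains an arc of $\Gamma(a,q)$ with label $i$. Conditional on $a$ and $q$, this event has probability at most $c_i(a,q)$. So $c_i(a,q)$ has expectation at least $1/4$. ∎

**Theorem 3.1.** Every network for $G_k$ and $T$ has distortion at least $k/8\ge\frac1{32}\log\log L$.

**Proof.** By Lemma 2.1(*i*) a network of distortion $D$ satisfies the hypothesis of Lemma 3.2. It also has $\phi(X_J,J)\le D$ for every $J$. ∎

The proof uses (2) only for edges of $G_k$. So the bound persists if we add nontree edges, lengthen the path, or expand vertices into paths of tree edges. In particular distortion $\Omega(\log\log n)$ is needed for a Hamiltonian path of the complete graph, and for some graphs of maximum degree three.

### 3.3. Additive error.

Lemma 3.2 depends on individual swaps being represented correctly. An algorithm might need accuracy only when $g(S)$ is large. The next result shows that this does not help.

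**Theorem 3.2.** Fix $\epsilon>0$. Let $n$ be sufficiently large and let $1\le k\le\frac15\log\log n$. There is an $n$-vertex graph of treewidth at most $k+2$, with a spanning path $T$, such that any network satisfying
$$g(S)-n^{1-\epsilon}\le\kappa(S)\le Dg(S)+n^{1-\epsilon}\qquad\text{for all }S$$
has $D\ge k/32-1$.

**Proof.** Let $\eta=n^{1-\epsilon}$. We can assume $\epsilon<1$. The bound on $k$ gives $L=n^{o(1)}$. Join $N=\lfloor (n-1)/L\rfloor$ copies of $G_k$ end to end, and lengthen the path to $n$ vertices. The treewidth is at most $k+2$. The network satisfies (2). We treat the terminals of the added tree edges as ordinary nodes.

First we remove all paths that do not correspond to swaps. The zeros of $A$ are covered by the following zero submatrices.

- For each nontree edge $e$ of $G_k$, take all copies of $e$ against all copies of the tree edges outside $C(e)$.
- Number the copies in binary. For each bit position and bit value, take the rows of the copies having that value against the columns of the other copies.

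There are at most $L^2+2\lceil\log N\rceil$ of these submatrices. By (2) each has a cut of capacity at most $\eta$. Delete all these cuts, and let $\phi'$ denote flow values in the remaining network. Then $\phi'(e,f)=0$ unless $f\in C(e)$. Also $\phi'\ge\rho-\eta'$, where
$$\eta'=(1+L^2+2\lceil\log N\rceil)\,\eta=n^{1-\epsilon+o(1)}.$$

Fix a swap $e,f$ of $G_k$. Suppose that in $u$ copies the flow $\phi'$ from $e$ to $f$ is less than $1/2$. These copies of $e$ and $f$ form a submatrix of rank $u$ whose flow is at most $u/2$. Hence $u\le2\eta'$. There are at most $L^3$ swaps, and $2L^3\eta'\le N/2$ for large $n$. So in at least $N/2$ copies every swap has flow at least $1/2$.

Apply Lemma 3.2 to each such copy, with capacities doubled. In each, $\phi'(X_J,J)$ has expectation at least $k/16$. Flow paths of different copies share no node, since otherwise a nontree edge of one copy could reach a tree edge of another. So these flows add.

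Thus for some $J$, the flow from all copies of $X_J$ to all copies of $J$ is at least $Nk/32$. The corresponding rank is $N$. Now (2) gives $DN+\eta\ge Nk/32$, and $\eta\le N$. ∎

Here is the consequence for an algorithm that optimizes over a network lying inside the spanning tree polytope.

**Corollary 3.1.** Fix $\epsilon>0$. For all large $n$ there is an $n$-vertex graph and spanning tree $T$ with the following property. For every network with $\mathcal Q\subseteq\mathcal P$ there are 0–1 edge weights such that a maximum spanning tree outweighs $T$ by more than $n^{1-\epsilon}$, but no point of $\mathcal Q$ closes more than a fraction $O(1/\log\log n)$ of this gap.

**Proof.** Take $k=\lfloor\frac15\log\log n\rfloor$ and $D=k/64$. For large $n$, $D<k/32-1$. We have $\kappa\le g$. After multiplying all capacities by $D$, the right inequality of Theorem 3.2 holds. So the left one fails: some $S$ has $D\kappa(S)<g(S)-n^{1-\epsilon}$. Give weight one to the edges of $S$. ∎

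## 4. Upper bound.

This section constructs networks of optimal distortion. We first reduce the problem to cuts for single tree paths. Section 4.1 gives a general construction. Sections 4.2 and 4.3 specialize it to arbitrary graphs and to graphs with sparse minors.

A *unique-path network* is an acyclic digraph in which no arc enters a nontree terminal and no arc leaves a tree terminal. It has exactly one path from nontree terminal $e$ to tree terminal $f$ if $f\in C(e)$, and none otherwise. Every node has capacity one. (Splitting nodes converts this to unit arc capacities.) The network has *width* $\omega$ if for every tree path $J$, some set of at most $\omega$ nodes meets all paths from $X_J$ to $J$.

**Lemma 4.1.** A unique-path network of width $\omega$ has distortion $4\omega$.

**Proof.** We verify (2) with $\eta=0$. The left inequality is the familiar bound of rank by a cut (see [V]). Suppose a node set $\Gamma$ meets all paths from $X$ to $Y$. Classify these paths by their first node in $\Gamma$. For each node, the matrix counting its paths has rank at most one. These matrices sum to $A[X,Y]$, so $\rho(X,Y)\le|\Gamma|$.

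For the right inequality let $\rho=\rho(X,Y)$. If $\rho=0$ there are no paths from $X$ to $Y$. Otherwise choose $\rho$ edges of $X$ whose rows span the rows of $A[X,Y]$. Form the connecting tree of their ends, as in [GX]. This is the smallest subtree of $T$ containing these ends. Cutting it at the ends and at its branching vertices gives fewer than $4\rho$ paths.

Each chosen row is constant on each of these paths, and zero outside them. So the same holds for every row of $A[X,Y]$. Let $Y_i$ be the part of $Y$ on the $i$th path, ignoring empty parts. Let $J_i$ be the smallest tree path containing $Y_i$. If $e\in X$ and $C(e)$ meets $Y_i$, then $C(e)$ contains $Y_i$, and so $e\in X_{J_i}$. Thus every path from $X$ to $Y$ goes from some $X_{J_i}$ to $J_i$. At most $4\rho\omega$ nodes meet all such paths. ∎

### 4.1. The network.

For a vertex set $K$ let $\partial K$ be the set of its neighbors in $T$ outside $K$. A *cluster* is the vertex set $K$ of a subtree of $T$ with $|\partial K|\le2$. A *hierarchy* is a rooted tree on the vertices of $G$ with two properties:

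- the descendants of each vertex $v$ form a cluster $K_v$;
- the clusters of the children of $v$ are the components of $K_v-v$ in $T$.

Such decompositions are well known [Fre, BCIKL, BK]. From now on "parent", "ancestor" and the depth $\delta(v)$ refer to the hierarchy, whose root has depth zero. "Tree path" refers to $T$.

The set $\partial K_v$ consists of proper ancestors of $v$, and includes the parent of $v$. Every tree path has a *highest* vertex, which is an ancestor of all its vertices. The highest vertex of $C(e)$ is the *center* of $e$.

The network has three parts.

**Blocks.** A *block* is the tree path from a vertex $v$ to a vertex of $\partial K_v$. Every tree edge is a block.

Suppose $|\partial K_c|=2$. One of these two vertices is the parent $v$ of $c$, and the other is in $\partial K_v$. So the tree path joining them is a block. This path contains $c$, since otherwise its interior would lie in the cluster of a child of $c$, and that cluster would have three neighbors. Hence it is the union of the two blocks that start at $c$. Call these its *halves*.

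Every block with more than one edge arises in this way, since its interior lies in the cluster of a child of its lower end. A block is a half of at most one block, since its lower end determines $c$.

Create a node for each block, with arcs to its halves. The one-edge blocks are the tree terminals. These nodes form a forest in which the leaves below a block are exactly its edges. If a tree path $J$ is contained in a block, let $\beta(J)$ be the smallest such block. Any network path from a block containing $J$ to an edge of $J$ passes through $\beta(J)$.

**Chains.** For each nonroot vertex $v$ we are given a *top set* $U_v\subseteq K_v$. It contains $v$, and is closed under taking ancestors within $K_v$. Thus the components of $K_v-U_v$ are clusters of the hierarchy.

For $u\in U_v$ and $w\in\partial K_v$ create a node $[u,v,w]$. Let $u'$ be the next vertex of $U_v\cup\{w\}$ on the tree path from $u$ to $w$. The path from $u$ to $u'$ is an edge, or it joins the two neighbors of a component of $K_v-U_v$. In both cases it is a block. Add an arc from $[u,v,w]$ to this block. If $u'\ne w$, also add an arc to $[u',v,w]$.

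Then $[u,v,w]$ has exactly one path to each edge of the tree path from $u$ to $w$, and none to any other tree edge.

**Nontree edges.** Let $e$ have center $z$. Process each end $x\ne z$ of $e$ as follows. Start with $w=z$ and with $v$ the child of $z$ whose cluster contains $x$. Then repeat these steps.

1. Let $u$ be the first vertex of $U_v\cup\{w\}$ on the tree path from $x$ to $w$. If $u\ne w$, add an arc from $e$ to $[u,v,w]$.
2. If $u=x$, stop. Otherwise let $K_c$ be the component of $K_v-U_v$ containing $x$, and replace $v,w$ by $c,u$.

We say that this end of $e$ *visits* each value taken by $v$. Throughout, $x\in K_v$ and $w\in\partial K_v$. The arcs added so far account exactly once for each edge between $w$ and $z$. So the result is a unique-path network.

We now bound its width. If $J$ is one edge, its terminal is a cut. Otherwise let $J$ have ends $a,b$ and set of interior vertices $J^\circ$. Let $y$ be the highest vertex of $J^\circ$. Call $v$ *critical* for $J$ if it is visited by an end of some $e\in X_J$, and $U_v\cup\partial K_v$ meets $J^\circ$.

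**Lemma 4.2.**

(*i*) If $\gamma$ vertices are critical, at most $8\gamma+1$ nodes suffice to meet all paths from $X_J$ to $J$.

(*ii*) A critical vertex $v$ is an ancestor of $a$ or $b$. If $\delta(v)\le\delta(y)$ then $y\in U_v$.

(*iii*) The first vertex visited by an end of $e\in X_J$ has depth at most $\delta(y)+1$.

**Proof.** (*i*) A path from $e\in X_J$ to $f\in J$ begins
$$e,\ [u_0,v,w],\ \ldots,\ [u_j,v,w],$$
and then enters the block from $u_j$ to $u_{j+1}$, which contains $f$. Here $v$ is visited by an end $x$ of $e$. The vertices $u_0,\ldots,u_{j+1}$ are the first $j+2$ vertices of $U_v\cup\{w\}$ along $C(e)$, starting from $x$.

If neither $u_j$ nor $u_{j+1}$ is in $J^\circ$, the block contains $J$. Then the path passes through $\beta(J)$.

Otherwise $v$ is critical. Suppose $a$ is the end of $J$ nearer to $x$. Let $u$ be the vertex of $J^\circ\cap(U_v\cup\{w\})$ nearest to $a$. Then $u=u_i$ for some $i\le j+1$. If $i\le j$, the path passes through $[u,v,w]$. If $i=j+1$, the block contains the part $J'$ of $J$ from $a$ to $u$, and $f\in J'$. Then the path passes through $\beta(J')$.

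These two nodes are determined by $v$, $w$ and the choice of end of $J$. This gives at most eight nodes for each critical vertex.

(*ii*) Let $v$ be visited by end $x$ of $e\in X_J$. Let $u\in J^\circ\cap(U_v\cup\partial K_v)$. The tree path from $x$ to $u$ contains $a$ or $b$. It lies in $K_v$, except possibly for $u$. This proves the first assertion.

Suppose $\delta(v)\le\delta(y)$. Since $u$ descends from $y$, it is not a proper ancestor of $v$. So $u\in U_v$. Now $y$ is an ancestor of $u$ within $K_v$, whence $y\in U_v$.

(*iii*) The first vertex visited is a child of the center of $e$, and the center is an ancestor of $y$. ∎

### 4.2. General graphs.

We use the standard hierarchy of logarithmic depth, built from the top down. In a cluster $K$ with at most one neighbor, choose a centroid as the root. In a cluster with two neighbors, choose the vertex nearest to a centroid on the path joining the neighbors.

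In both cases the remaining components are clusters. Each has at most $|K|/2$ vertices, except possibly the component containing the centroid in the second case. That component has only one neighbor. So sizes halve every two levels, and the depth $h$ is at most $2\log n+1$.

Taking $U_v=K_v$ now gives an analog of the heavy path representation. Each nontree edge has at most two arcs, and Lemma 4.2 gives width $O(\log n)$. To do better we group the depths as in Fenwick's structure for partial sums [Fe]. Let $low(i)$ be the largest power of two dividing $i$, and set
$$U_v=\{u\in K_v:\ \delta(u)<\delta(v)+low(\delta(v))\}.$$

**Theorem 4.1.** Every graph and spanning tree have a unit capacity network with distortion $O(\log\log n)$ and $O(m\log\log n)$ arcs. It can be constructed in time $O(m\log n)$.

**Proof.** The depths $\delta_0,\delta_1,\ldots$ visited by an end of an edge satisfy $\delta_{i+1}=\delta_i+low(\delta_i)$. So $low(\delta_i)$ at least doubles in each step, and $\delta_i-\delta_0<low(\delta_i)$.

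Let $v$ be critical for $J$, and let $\pi=low(\delta(v))$. The last inequality and Lemma 4.2(*iii*) give $\delta(v)\le\delta(y)+\pi$. Lemma 4.2(*ii*) gives $\delta(v)>\delta(y)-\pi$. This range contains just one odd multiple of $\pi$, so $\pi$ determines $\delta(v)$. Since $v$ is an ancestor of $a$ or $b$, at most $2(\log h+1)$ vertices are critical. Lemmas 4.1 and 4.2(*i*) give the distortion.

There are at most $2n$ blocks. A vertex lies in at most one top set for each value of $\pi$. An end of an edge visits at most $\log h+1$ vertices. This gives the size.

The hierarchy and the chains take time $O(n)$ per level. For a nontree edge, listing the ancestors of its ends gives the center and the visited vertices in time $O(\log n)$. In step 1, $u$ is either $x$ or the vertex of $\partial K_c$ on the tree path from $x$ to $w$. It is found with $O(1)$ nearest common ancestor queries in $T$, each taking constant time [HT]. ∎

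### 4.3. Graphs with sparse minors.

Now assume every simple minor of $G$ has average degree at most $d$, where $d\ge1$. Here the hierarchy is chosen according to the nontree edges.

**Lemma 4.3.** There is a hierarchy such that for every vertex $v$, the nontree edges with exactly one end in $K_v$ have at most $8d$ distinct centers.

**Proof.** Build the hierarchy from the bottom up. Maintain a set $R$, initially all vertices, such that every component of $T-R$ is a cluster. Each step removes a vertex $v$ from $R$. The set $K_v$ is the new component, consisting of $v$ and the old components adjacent to it. The center of an edge will be the last vertex of its tree path to be removed.

To choose $v$, partition the vertices into *parts*. Each component with two neighbors is a part. Each vertex of $R$ forms a part together with the components that have it as their only neighbor. Let $T_R$ be the tree on $R$ in which two vertices are adjacent when their tree path has no other vertex of $R$. Components with two neighbors correspond to distinct edges of $T_R$. So there are fewer than $2|R|$ parts.

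Contract the parts in $G$, and discard loops and parallel copies. The degrees of the resulting minor sum to at most $2d|R|$. The *load* of $v\in R$ is the total degree of the parts that would make up $K_v$. A part counts in at most two loads, so the loads sum to at most $4d|R|$. More than half the vertices of $T_R$ have degree at most two in $T_R$. Hence one of these has load at most $8d$. Choose it as $v$. Then $K_v$ is a cluster.

The edges leaving $K_v$ go to at most $8d$ parts. Fix one such part $\Pi$, and let $e$ join $K_v$ to $\Pi$. Then $C(e)$ consists of a path in $K_v$, the shortest tree path from $K_v$ to $\Pi$, and a path in $\Pi$. If $\Pi$ contains a vertex of $R$, the middle path ends at that vertex.

So the vertices of $R-v$ on $C(e)$ are those on the middle path. This set does not depend on $e$. It is nonempty, since it includes a vertex of $\partial K_v$. Thus all edges from $K_v$ to $\Pi$ have the same center. ∎

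Use this hierarchy with the following top sets. If $v$ has parent $z$, then $U_v$ consists of $v$ and every $u\in K_v$ such that $K_u$ contains an end of a nontree edge with center $z$.

**Theorem 4.2.** If every simple minor of $G$ has average degree at most $d$, every spanning tree has a unit capacity network with distortion $O(d)$ and $O(m+dn)$ arcs.

**Proof.** Suppose $u\in U_v-v$. Then the parent of $v$ is the center of an edge with an end in $K_u$. This center is outside $K_u$, so the other end is too. Distinct ancestors $v$ of $u$ have distinct parents. By Lemma 4.3, $u$ lies in at most $8d+1$ top sets. Also an end of a nontree edge visits at most one vertex, since it belongs to the top set of the first vertex it visits. These facts give the size.

By Lemma 4.2(*ii*), at most $8d+1$ critical vertices have depth at most $\delta(y)$. By (*iii*) any other critical vertex has depth $\delta(y)+1$, and by (*ii*) there are at most two of these. Lemmas 4.1 and 4.2(*i*) give the distortion. ∎

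We can now combine the bounds.

**Theorem 4.3.** Consider all connected $n$-vertex graphs whose simple minors have average degree at most $d$, where $d\ge2$, and all their spanning trees. The least possible distortion is $\Theta(\min\{d,\log\log n\})$ in the worst case. A minor-closed class of graphs has bounded distortion if and only if it excludes some graph.

**Proof.** Theorems 4.1 and 4.2 give the upper bound.

For the lower bound let $k=\lfloor\min\{d/2-2,\ \frac15\log\log n\}\rfloor$. If $k<1$, the trivial bound $D\ge1$ suffices. Otherwise take $G_k$ with its path lengthened to $n$ vertices. By Lemma 3.1 its simple minors have treewidth at most $k+2$. So they have average degree at most $2(k+2)\le d$. Apply Theorem 3.1.

The last assertion follows from Mader's theorem that simple graphs excluding a fixed minor have bounded average degree [Ma]. ∎

## 5. Cardinality matching.

This section shows what one flow computation determines about an intersection problem. We use the terminology of [GX]. Two connected graphs $G_0,G_1$ have their edges paired. A *matching* $M$ is a set of pairs that forms a forest in each graph. Let $p$ be the size of a maximum matching minus $|M|$.

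Enlarge $M$ to a spanning tree of each graph by adding a set $Z_i$ of artificial edges, the *singletons*. Take a network of distortion $D$ for each of these two trees. Reverse all arcs of the network for $G_1$, and identify the two terminals of each pair.

**Theorem 5.1.** The maximum flow from $Z_1$ to $Z_0$ has value between $p$ and $Dp$. Hence for any matching, $p$ can be estimated within a factor $O(\log\log n)$ in time $O(m\log n)$ plus one maximum flow computation on $O(m\log\log n)$ unit capacity arcs.

**Proof.** Let $E$ be the set of pairs. Use subscript $i$ for the functions of $G_i$ and of its network before reversal. The matroid intersection theorem [E] says a maximum matching has size $\min_{S\subseteq E}\,(r_0(S)+r_1(E-S))$. Subtracting $|M|$ gives
$$p=\min_{S\subseteq E}\,\bigl(g_0(S)+g_1(E-S)\bigr).$$
Consider the cuts whose source side contains exactly the terminals $Z_1\cup S$. The smallest has capacity $\kappa_0(S)+\kappa_1(E-S)$. Now apply (1) and Theorem 4.1. ∎
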